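\documentclass{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled]{algorithm2e}
\usepackage[shortlabels]{enumitem}
\usepackage{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\APS}{\mathrm{APS}}
\newcommand{\ceil}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}

\title{Weighted Envy-Freeness with Binary and Nested Supermodular Chores}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask what weighted envy-freeness should mean for chores with binary supermodular costs. The standard notion, WEF1, can be unattainable whenever the weights are not all equal. We therefore scale bundles instead of costs. The resulting notion, WCEF1, coincides with WEF1 for additive costs and implies envy-freeness up to one chore (EF1) for equal weights. For binary supermodular costs and arbitrary weights, we compute in polynomial time an allocation that is WCEF1, minimizes total cost and satisfies the groupwise AnyPrice share guarantee. We also prove, by a fixed point argument, that WCEF1 allocations exist for all order-neutral supermodular costs, a class that includes all additive and all two-valued supermodular costs. For this class and equal weights, the same argument gives a lottery that is envy-free ex ante and EF1 ex post.
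\end{abstract}

\section{Introduction}\label{sec:intro}

Suppose a full-time and a half-time employee share a list of tasks. The usual test of envy asks whether the full-timer finds her own tasks more than twice as costly as her colleague's. When costs increase with load, this test can reject a sensible division. Twenty tasks may be a burden to someone who would do ten for free, so she fails the test although she has exactly twice as much work.

Binary supermodular costs are the simplest model of such preferences. For equal weights, \citet{barman2023} give separate algorithms for Pareto optimal allocations that are Lorenz dominating, envy-free up to one chore (EF1), or maximin share fair. They also show that none of these properties implies another. \citet{vz2023} introduce weights and give a greedy algorithm, driven by a gain function, for criteria that depend only on the utility vector. Envy is not such a criterion, which leaves a question: \emph{what is the weighted form of the EF1 guarantee, and can it be achieved?}

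For additive chores the answer is weighted EF1 (WEF1), which picking sequences achieve \citep{wu2023,springer2024}. For goods, \citet{chakraborty2021} show that WEF1 can fail without additivity. \citet{montanari2024} respond with relaxations for submodular goods, based on transfers and on marginal values, that still divide values by weights. We apply the weights to the bundles instead. The half-timer, for example, compares her bundle with doing each of the full-timer's tasks half of the time. We call the resulting notion \emph{weighted convex envy-freeness up to one chore} (WCEF1), and prove the following.

\begin{itemize}
\item With binary supermodular costs, no approximation of WEF1 can be guaranteed beyond the one obtained by ignoring the weights (Proposition~\ref{prop:wef}).
\item With binary supermodular costs and any weights, a polynomial time greedy algorithm finds an allocation that is WCEF1, minimizes total cost and is groupwise AnyPrice share fair (Theorem~\ref{thm:binary}). For equal weights, this gives the EF1 and maximin share guarantees of \citet{barman2023} in a single Pareto optimal allocation.
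\item WCEF1 allocations exist for any weights and all \emph{order-neutral} supermodular costs \citep{cousins2023}, which are nonnegative combinations of nested binary supermodular costs. One allocation works for all coefficients in these combinations (Theorem~\ref{thm:wcef}). Without order-neutrality, existence fails already for marginal costs in $\{0,1,2\}$ (Proposition~\ref{prop:limit}).
\item With order-neutral supermodular costs and equal weights, some lottery is envy-free ex ante and EF1 ex post (Theorem~\ref{thm:lottery}).
\end{itemize}

The last guarantee is known for additive goods and chores \citep{aziz2024} and for matroid rank goods \citep{bef2021dichotomous}; \citet{hoefer2024} study it with entitlements. To our knowledge it is new for supermodular chores, even binary ones. Our results for order-neutral costs are existence theorems. For that class we claim neither an efficient algorithm nor Pareto optimality, only the ordinal form of efficiency in Theorem~\ref{thm:quota}(d).

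\section{Preliminaries}\label{sec:prelims}

Let $N=[n]$ be the agents and let $O$ be a set of $m\ge1$ chores. Agent $i$ has a weight $w_i>0$ and a nondecreasing cost function $c_i:2^O\to\R_{\ge0}$ with $c_i(\emptyset)=0$, which algorithms access by value queries. For a vector $y$ and a set $T$, write $y(T)$ for the sum of the entries indexed by $T$. The indicator vector of $S$ is $\one_S$.

For $o\notin S$, the marginal cost of $o$ is $\Delta_c(S,o)=c(S+o)-c(S)$. A cost is \emph{supermodular} if its marginals are nondecreasing in $S$, and \emph{binary supermodular} if they also lie in $\{0,1\}$.

An \emph{allocation} $X=(X_1,\dots,X_n)$ is a partition of $O$, and $X_G=\bigcup_{j\in G}X_j$ for $G\subseteq N$. A lottery over allocations has \emph{marginals} $x_i\in[0,1]^O$, where $x_{io}=\Pr[o\in X_i]$.

The \emph{convex closure} of $c$ evaluates a fractional bundle $y\in[0,1]^O$ by its cheapest implementation:
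\[
\hat c(y)=\min\{\E\,c(R): R\text{ is a random subset of }O\text{ with }\Pr[o\in R]=y_o\text{ for all }o\}.
\]
This function is convex, piecewise linear and nondecreasing, and $\hat c(\one_S)=c(S)$. If all marginals of $c$ are at most $k$, then raising one coordinate of $y$ by $\delta$ raises $\hat c(y)$ by at most $k\delta$.

\subsection{Fairness Criteria}\label{sec:criteria}

\noindent\textbf{WEF1:} For all $i,j$, some $X_i'$ obtained by deleting at most one chore from $X_i$ satisfies $c_i(X_i')/w_i\le c_i(X_j)/w_j$. With equal weights this is EF1. If we allow $h$ deletions and multiply the right side by $\rho$, we obtain $\rho$-WEF$h$.

\smallskip
\noindent\textbf{WCEF1:} For each $i$, some $X_i'$ obtained by deleting at most one chore from $X_i$ satisfies $c_i(X_i')\le\hat c_i(y)$ for every \emph{blend} $y$. A blend is a vector in $[0,1]^O$ of the form
\[
y=\alpha_i\one_{X_i'}+\sum_{j\ne i}\alpha_j\frac{w_i}{w_j}\one_{X_j},\qquad \alpha\ge0,\quad \alpha(N)=1 .
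\]
Thus $i$ rescales every bundle to her own weight and prefers no mixture of the results. Comparing with mixtures is the idea behind the super-equity of \citet{kolm1973} for divisible goods. It also lets $i$ compare herself with a lighter agent, whose rescaled bundle may lie outside $[0,1]^O$.

A lottery is \emph{ex-ante WCEF} if $\E\,c_i(X_i)\le\hat c_i(y)$ for every $i$ and every $y\in[0,1]^O$ that is a convex combination of the vectors $(w_i/w_j)x_j$, $j\in N$. With equal weights this implies ex-ante envy-freeness, since $\hat c_i(x_j)\le\E\,c_i(X_j)$.

\smallskip
\noindent\textbf{Groupwise AnyPrice share:} We use the lottery form of the AnyPrice share \citep{bef2021aps}. Let $\APS(c,S,b)$ be the least $z$ such that some random subset of $S$, always of cost at most $z$, contains each chore of $S$ with probability $b$. Clearly $\hat c(b\one_S)\le\APS(c,S,b)$. An allocation is \emph{groupwise APS fair} if
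\[
c_i(X_i)\le\APS\bigl(c_i,X_G,w_i/w(G)\bigr)\qquad\text{whenever }i\in G\subseteq N .
\]
With equal weights, a uniformly random part of any partition of $X_G$ into $|G|$ parts has the required marginals. So this criterion implies the groupwise maximin share guarantee \citep{barman2018}, and taking $G=N$ gives the maximin share.

\smallskip
We first relate WCEF1 to the established notions.

\begin{prop}\label{prop:basic}
\begin{enumerate}[(a)]
\item For additive costs, WCEF1 is equivalent to WEF1.
\item For equal weights, WCEF1 implies EF1.
\item In a WCEF1 allocation, $c_i(X_i')\le\APS(c_i,X_G,w_i/w(G))$ whenever $i\in G$.
\end{enumerate}
\end{prop}
\begin{proof}
(a) Here $\hat c_i$ is linear. For small $\varepsilon>0$, the choice $\alpha_j=\varepsilon$, $\alpha_i=1-\varepsilon$ gives a blend, and its inequality is $c_i(X_i')/w_i\le c_i(X_j)/w_j$. Conversely, in a WEF1 allocation, deleting $i$'s costliest chore gives these inequalities for all $j$. Averaging them covers every blend.

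(b) Take $\alpha_j=1$.

(c) Take $\alpha_j=w_j/w(G)$ for $j\in G$. This blend is at most $\frac{w_i}{w(G)}\one_{X_G}$ in every coordinate.
\end{proof}

Every EF1 allocation is $(w_{\max}/w_{\min})$-WEF1. No better factor can be guaranteed, even with more deletions.

\begin{prop}\label{prop:wef}
Fix weights that are not all equal, an integer $h\ge1$ and $0<\rho<w_{\max}/w_{\min}$. Some instance with binary supermodular costs has no $\rho$-WEF$h$ allocation.
\end{prop}
\begin{proof}
Let $w_1=w_{\max}$ and $w_2=w_{\min}$. For an integer $r>h$, take $m=n(r+h)$. Let $c_2(S)=|S|$, and let $c_i(S)=\max\{|S|-r,0\}$ for $i\ne2$. Suppose $X$ is $\rho$-WEF$h$.

If some $i\ne2$ has more than $r+h$ chores, her cost is positive after $h$ deletions. Then every bundle has more than $r$ chores, and so no bundle has more than $r+nh$. Otherwise, $|X_1|\le r+h\le|X_2|$. In both cases, agent 2's comparison with agent 1 gives $(r-h)/w_2\le\rho(r+nh)/w_1$. This is false for large $r$.
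\end{proof}

\subsection{Understanding Nested Supermodular Costs}\label{sec:costs}

If $c$ is binary supermodular, then $r(S)=|S|-c(S)$ is the rank function of a matroid $M$ \citep[Lemma 2]{barman2023}. Since $c(S)\ge c(S\cap T)$, all $S,T\subseteq O$ and $y\in[0,1]^O$ satisfy
\begin{equation}\label{eq:lower}
c(S)\ge|S\cap T|-r(T)\qquad\text{and}\qquad\hat c(y)\ge y(T)-r(T).
\end{equation}
We say that $S$ \emph{fits} $T$ if the first inequality is an equality, that is, if $r(S)=r(T)+|S\setminus T|$. This holds exactly when $S\cap T$ spans $T$ and $S\setminus T$ is independent in the contraction $M/T$.

A \emph{ladder} is a sequence $c^1,\dots,c^k$ of binary supermodular costs, called \emph{layers}, such that
\[
\Delta_{c^1}(S,o)\ge\dots\ge\Delta_{c^k}(S,o)\qquad\text{for all $S$ and $o\notin S$.}
\]
The layers describe increasing degrees of dislike. A cost is \emph{built on} the ladder if it equals $\sum_ta_tc^t$ with all $a_t\ge0$.

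A cost is \emph{order-neutral} if the multiset of marginals met while assembling a bundle does not depend on the order of assembly \citep{cousins2023}. Examples of order-neutral supermodular costs are:
\begin{itemize}
\item all additive costs;
\item all supermodular costs whose marginals take at most two values;
\item all costs $\sum_Af_A(|S\cap A|)$, where the sets $A$ partition $O$ and each $f_A$ is convex and nondecreasing with $f_A(0)=0$.
\end{itemize}
Every order-neutral supermodular cost $c$ is built on a ladder, by the argument of \citet[Lemma 3.1]{cousins2023}. Let $v_1<\dots<v_k$ be its positive marginal values, let $v_0=0$, and let $c^t(S)$ count the entries that are at least $v_t$ in the multiset of $S$. The marginal of $c^t$ is the indicator of $\Delta_c(S,o)\ge v_t$. So the $c^t$ form a ladder, and $c=\sum_t(v_t-v_{t-1})c^t$.

We extend every ladder to all integers by setting $c^t(S)=|S|$ for $t\le0$ and $c^t=0$ for $t>k$. Let $M^t$ be the matroid of layer $t$, and $r^t$ its rank function. The marginals of $r^t$ are nondecreasing in $t$. Hence a set that is independent in one layer is independent in all higher layers, and a set that is spanning in one layer is spanning in all lower layers. Both facts persist if we take the same minor of every layer.

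Our next result describes the bundles that an agent chooses when chores carry payments. It is closely related to the discrete concavity of nested sums of rank functions \citep{shioura2012}.

\begin{lemma}\label{lem:demand}
Let $C=c^1+\dots+c^k$ be the sum of a ladder. Let $p\in\R^O$ take the values $\theta_1>\dots>\theta_L$ on the blocks $O_1,\dots,O_L$ of a partition of $O$. Put $T_l=O_1\cup\dots\cup O_l$, $T_0=\emptyset$, $\theta_0=\infty$ and $\theta_{L+1}=-\infty$. Let $M_l^t$ be the restriction of $M^t/T_{l-1}$ to $O_l$.
\begin{enumerate}[(a)]
\item A set $S$ minimizes $C(S)-p(S)$ if and only if, for each $l\in[L]$, the set $S\cap O_l$ is spanning in $M_l^{\ceil{\theta_l}}$ and independent in $M_l^{\floor{\theta_l}+1}$.
\item If $0\le l\le L$ and $\theta_{l+1}<\theta<\theta_l$, then every minimizer fits $T_l$ in layer $\ceil\theta$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mathcal D$ be the family of sets that satisfy the blockwise conditions in (a). It is nonempty, because a basis of $M_l^{\ceil{\theta_l}}$ is independent in $M_l^{\floor{\theta_l}+1}$.

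Take $S\in\mathcal D$, $\theta_{l+1}<\theta<\theta_l$ and $t=\ceil\theta$. For $h\le l$ we have $t\le\ceil{\theta_h}$, so $S\cap O_h$ spans $M_h^t$. By induction on $h$, the set $S\cap T_l$ spans $T_l$ in $M^t$. For $h>l$ we have $t\ge\floor{\theta_h}+1$, so $S\cap O_h$ is independent in $M^t/T_{h-1}$. Adding these sets in order shows that $S\setminus T_l$ is independent in $M^t/T_l$. Thus $S$ fits $T_l$ in layer $t$.

Now write $P_\theta=\{o:p_o>\theta\}$. By \eqref{eq:lower}, every $S\subseteq O$ satisfies
\[
C(S)-p(S)=\int_{-\infty}^{\infty}\bigl(c^{\ceil\theta}(S)-|S\cap P_\theta|\bigr)\,d\theta\ \ge\ -\int_{-\infty}^{\infty}r^{\ceil\theta}(P_\theta)\,d\theta .
\]
Both integrands vanish outside a bounded interval. We have just shown that the members of $\mathcal D$ attain this bound. So they are minimizers, and every minimizer $S$ fits $P_\theta$ in layer $\ceil\theta$ for almost all $\theta$.

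Taking $\theta$ just below $\theta_l$ shows that $S\cap O_l$ spans $M_l^{\ceil{\theta_l}}$. Taking $\theta$ just above $\theta_l$ shows that it is independent in $M_l^{\floor{\theta_l}+1}$. Hence $S\in\mathcal D$, which proves both parts.
\end{proof}

\section{Quotas for Chores}\label{sec:quotas}

In this section each agent $i$ has a ladder $c_i^1,\dots,c_i^k$ with rank functions $r_i^t$. Padding with zero layers lets us use the same $k$ for all agents. Write $C_i=\sum_{t=1}^kc_i^t$.

Our plan is to rank the chores publicly and require every agent to take a quota from each initial segment of the ranking. Subject to these quotas, agents choose what they like. We look for a ranking under which their choices cover every chore exactly once.

The quotas come from a \emph{schedule}: nondecreasing functions $q_i:[0,m]\to\R_{\ge0}$ with $\sum_iq_i(s)=s$ for all $s$. Each $q_i$ is then $1$-Lipschitz, and $q_i(0)=0$. Schedules correspond to the eating speeds of \citet{bm2001}, read backwards in time, and the ranking corresponds to the times at which items run out. We find the ranking as a fixed point instead of running an eating procedure, because a chore that is free when taken can make later chores costly.

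\subsection{Sufficient Conditions for WCEF1}

Fix an allocation $X$. A set $T\subseteq O$ is a \emph{witness} for agent $i$ and layer $t$ if it satisfies two conditions.
\begin{description}
\item[(W1) Fit:] $c_i^t(X_i)=|X_i\cap T|-r_i^t(T)$.
\item[(W2) Balance:] $(|X_i\cap T|-1)/w_i\le|X_j\cap T|/w_j$ for all $j\in N$.
\end{description}

\begin{lemma}\label{lem:witness}
Suppose there is a witness for every $i\in N$ and $t\in[k]$ with $c_i^t(X_i)>0$. Then $X$ is WCEF1 for all costs built on the ladders. Moreover, $c_i^t(X_i)\le\APS(c_i^t,X_G,w_i/w(G))$ for all $t\in[k]$ and $i\in G\subseteq N$.
\end{lemma}
\begin{proof}
Fix $i$. If $c_i^t(X_i)=0$ for all $t\in[k]$, there is nothing to prove. Otherwise let $u$ be the highest layer with $c_i^u(X_i)>0$. Choose $o$ in a circuit of layer $u$ inside $X_i$, and put $X_i'=X_i-o$. Since the layers are nested, $c_i^t(X_i')=c_i^t(X_i)-1$ for all $t\in[u]$.

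Let $T$ be a witness for a layer $t\in[u]$. Applying \eqref{eq:lower} to $X_i'$ and comparing with (W1) shows that $o\in T$. So $|X_i'\cap T|=|X_i\cap T|-1$, and (W2) gives $y(T)\ge|X_i\cap T|-1$ for every blend $y$. Therefore
\[
\hat c_i^t(y)\ge y(T)-r_i^t(T)\ge c_i^t(X_i)-1=c_i^t(X_i').
\]
For $t>u$ we have $\hat c_i^t(y)\ge0=c_i^t(X_i')$. If $c_i=\sum_ta_tc_i^t$ with $a_t\ge0$, then $\hat c_i(y)\ge\sum_ta_t\hat c_i^t(y)\ge c_i(X_i')$. This proves WCEF1.

The share guarantee is trivial for $t>u$. For $t\in[u]$, put $b=w_i/w(G)$. Multiply (W2) by $w_j$ and sum over $j\in G$. The inequality for $j=i$ is strict, so $|X_i\cap T|-1<b|X_G\cap T|$. Thus
\[
c_i^t(X_i)-1<b|X_G\cap T|-r_i^t(T)\le\hat c_i^t(b\one_{X_G})\le\APS(c_i^t,X_G,b).
\]
Both ends are integers, and the claim follows.
\end{proof}

\subsection{Analysis}

We first show how to round fractional choices. Preserving the counts on initial segments of a ranking is a familiar device for additive preferences \citep{budish2013}. Here the rounding must preserve the matroid conditions of Lemma~\ref{lem:demand} as well.

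Let $f$ and $g$ be integer-valued set functions on a finite set $E$ with $f(\emptyset)=g(\emptyset)=0$. Suppose $f$ is supermodular, $g$ is submodular, and
\begin{equation}\label{eq:cross}
g(A)-g(A\setminus B)\ge f(B)-f(B\setminus A)\qquad\text{for all }A,B\subseteq E .
\end{equation}
Then $\{y\in\R^E:f(A)\le y(A)\le g(A)\text{ for all }A\}$ is called an \emph{integral g-polymatroid}. Matroid base polytopes are examples.

\begin{theorem}[\citet{frank1988}]\label{thm:ft}
A direct product of integral g-polymatroids is an integral g-polymatroid. So is the intersection of one with $\{y:a\le y(E)\le b\}$, for integers $a$ and $b$, if it is nonempty. The intersection of two integral g-polymatroids has integral vertices.
\end{theorem}

\begin{lemma}\label{lem:round}
Let $O_1,\dots,O_L$ partition $O$, with $T_l=O_1\cup\dots\cup O_l$. For each $i$, let $p^i\in\R^O$ be constant on each block and strictly decreasing from one block to the next. Let $\mathcal D_i$ be the family of minimizers of $C_i(S)-p^i(S)$. Suppose $x_i\in\operatorname{conv}\{\one_S:S\in\mathcal D_i\}$ for all $i$, and $\sum_ix_i=\one_O$. Then there is a lottery with marginals $x_i$ in which every allocation satisfies
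\[
X_i\in\mathcal D_i\quad\text{and}\quad\floor{x_i(T_l)}\le|X_i\cap T_l|\le\ceil{x_i(T_l)}\qquad\text{for all }i,l.
\]
\end{lemma}
\begin{proof}
Fix $i$ and $l$. Let $r^-$ and $r^+$ be the rank functions of the first and second matroid on $O_l$ in Lemma~\ref{lem:demand}(a). Put $g=r^+$ and $f(B)=r^-(O_l)-r^-(O_l\setminus B)$.

The left side of \eqref{eq:cross} is the gain in $r^+$ from adding $A\cap B$ to $A\setminus B$. The right side is the gain in $r^-$ from adding $A\cap B$ to the larger set $O_l\setminus B$. The marginals of $r^+$ are at least those of $r^-$, and $r^-$ is submodular, so \eqref{eq:cross} holds. We obtain an integral g-polymatroid $Q_{il}\subseteq[0,1]^{O_l}$. A vector $\one_A$ satisfies its upper bounds exactly when $A$ is independent for $r^+$, and its lower bounds exactly when $A$ is spanning for $r^-$. So the integer points of $\prod_lQ_{il}$ are the indicator vectors of the sets in $\mathcal D_i$.

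Now form this product one block at a time. After including block $l$, impose $\floor{x_i(T_l)}\le y(T_l)\le\ceil{x_i(T_l)}$. At each step the polytope contains the restriction of $x_i$ to $T_l$. By Theorem~\ref{thm:ft}, we end with an integral g-polymatroid $Q_i$ that contains $x_i$.

The fractional allocations form a product of simplices, one for each chore, and this is also an integral g-polymatroid. Its intersection with $\prod_iQ_i$ contains $(x_1,\dots,x_n)$ and has integral vertices. Writing this point as a convex combination of vertices gives the lottery.
\end{proof}

We can now prove that a suitable ranking exists.

\begin{theorem}\label{thm:quota}
For any ladders and any schedule, there are a chain $\emptyset=T_0\subset\dots\subset T_L=O$, numbers $\tau_0,\dots,\tau_L\in[0,m]$, and a lottery with marginals $x_i$ such that the following hold.
\begin{enumerate}[(a)]
\item For all $i$ and $l$, we have $x_i(T_l)\ge q_i(\tau_l)$ and $x_i(O)=q_i(m)$.
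\item In every allocation of the lottery, $\floor{x_i(T_l)}\le|X_i\cap T_l|\le\ceil{x_i(T_l)}$ for all $i$ and $l$.
\item For every $i$ and $t\in[k]$, there is an $l$ such that $x_i(T_l)=q_i(\tau_l)$ and, in every allocation of the lottery, $X_i$ fits $T_l$ in $i$'s layer $t$.
\item No lottery $Y$ with the same expected bundle sizes has $\E\,c_i^t(Y_i)\le\E\,c_i^t(X_i)$ for all $i\in N$ and $t\in[k]$, with some inequality strict.
\end{enumerate}
\end{theorem}
\begin{proof}
\textbf{Step 1: the agents' choices.} A vector $d\in[0,m]^O$ gives each chore a position. Write $\{d\ge s\}$ for $\{o:d_o\ge s\}$. Given $d$, agent $i$ minimizes
\begin{equation}\label{eq:objective}
\hat C_i(x)-(k+1)\,x(O)+\frac{d\cdot x}{2m}
\end{equation}
over
\[
F_i(d)=\bigl\{x\in[0,1]^O:\ x(\{d\ge s\})\le q_i(m)-q_i(s)\text{ for all }s\in[0,m]\bigr\}.
\]
This set is compact and convex, and it contains $0$. We check that it varies continuously with $d$.

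For closedness of the graph, let $d^\nu\to d$ and $x^\nu\to x$ with $x^\nu\in F_i(d^\nu)$. Fix $s$ and put $s^\nu=\max\{s-\|d^\nu-d\|_\infty,0\}$. Then $\{d\ge s\}\subseteq\{d^\nu\ge s^\nu\}$, so $x^\nu(\{d\ge s\})\le q_i(m)-q_i(s^\nu)$. Passing to the limit gives $x\in F_i(d)$.

For lower hemicontinuity, let $x\in F_i(d)$ and $\|d'-d\|_\infty\le\delta$. The same inclusion and the Lipschitz bound give $x(\{d'\ge s\})\le q_i(m)-q_i(s)+\delta$. Put $x_o'=\max\{x_o-\delta,0\}$. Every set $B$ has $x'(B)\le\max\{x(B)-\delta,0\}$. So $x'\in F_i(d')$, and $\|x'-x\|_\infty\le\delta$.

The objective \eqref{eq:objective} is continuous in $(x,d)$ and convex in $x$. By Berge's maximum theorem, its set of minimizers $\Phi_i(d)$ is nonempty, compact and convex, and $\Phi_i$ has a closed graph.

\smallskip
\textbf{Step 2: covering every chore.} Map $(d,x_1,\dots,x_n)\in[0,m]^O\times([0,1]^O)^n$ to the set of all $(d',x_1',\dots,x_n')$ such that $x_i'\in\Phi_i(d)$ for each $i$, and $d'$ maximizes $d'\cdot(\sum_ix_i-\one_O)$ over $[0,m]^O$. Kakutani's theorem gives a fixed point $(d,x_1,\dots,x_n)$.

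If $\sum_ix_{io}>1$, then $d_o=m$. The constraint for $s=m$ then forces $x_{io}=0$ for all $i$, a contradiction.

If $\sum_ix_{io}<1$, then $d_o=0$. Since no chore is covered more than once, $\sum_ix_i(O)<m$, and some agent has $x_i(O)<q_i(m)$. Of her constraints, only the one for $s=0$ involves $o$, and it is slack. Also $x_{io}<1$, so she can raise $x_{io}$ by a small $\delta>0$. This changes \eqref{eq:objective} by at most $k\delta-(k+1)\delta<0$, again a contradiction.

Thus $\sum_ix_i=\one_O$, and consequently $x_i(O)=q_i(m)$ for all $i$. Let $s_1<\dots<s_L$ be the values of $d$, taken on the blocks $O_1,\dots,O_L$. Put $T_l=O_1\cup\dots\cup O_l$, $\tau_l=s_{l+1}$ for $l<L$, and $\tau_L=m$. Since $q_i$ is nondecreasing, $F_i(d)$ is cut out of the cube by the finitely many constraints
\begin{equation}\label{eq:finite}
x(O\setminus T_l)\le q_i(m)-q_i(\tau_l),\qquad 0\le l<L .
\end{equation}
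This proves (a). Call $l$ \emph{binding} for $i$ if $x_i(T_l)=q_i(\tau_l)$. The index $L$ is binding. So is $0$, because $0=x_i(T_0)\ge q_i(\tau_0)\ge0$.

\smallskip
\textbf{Step 3: rounding.} Fix $i$. Her problem is a linear program, so the constraints \eqref{eq:finite} have Lagrange multipliers $\beta_l\ge0$, with $\beta_l=0$ unless $l$ is binding. Hence $x_i$ minimizes $\hat C_i(x)-p^i\cdot x$ over the whole cube, where $p^i$ takes the value
\[
\theta_l=k+1-\frac{s_l}{2m}-\sum_{h=0}^{l-1}\beta_h
\]
on $O_l$. The numbers $\beta_l$ and $\theta_l$ depend on $i$. For $1\le l<L$,
\begin{equation}\label{eq:gap}
\theta_l-\theta_{l+1}=\frac{s_{l+1}-s_l}{2m}+\beta_l>0 .
\end{equation}
The minimum of $\hat C_i(x)-p^i\cdot x$ over the cube equals the minimum of $C_i(S)-p^i(S)$ over sets. So a random set that attains $\hat C_i(x_i)$ is supported on minimizers of the latter. Lemma~\ref{lem:round} now gives a lottery that satisfies (b), in which $X_i$ is always such a minimizer.

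\smallskip
\textbf{Step 4: a binding quota for every layer.} Fix $i$ and $t\in[k]$, and put $\theta_0=\infty$ and $\theta_{L+1}=-\infty$. The intervals $(\theta_{l+1},\theta_l)$ for $0\le l\le L$ cover all but finitely many real numbers. By \eqref{eq:gap}, those with a nonbinding index have total length at most $(s_L-s_1)/(2m)\le1/2$. So some $\theta\in(t-1,t)$ lies in an interval with a binding index $l$. Since $\ceil\theta=t$, Lemma~\ref{lem:demand}(b) gives (c).

\smallskip
\textbf{Step 5: efficiency.} Let $Y$ be a lottery with marginals $y_i$ that has the same expected sizes and satisfies the weak inequalities in (d). These inequalities then hold for every integer $t$. For each $i$ and $l$, Lemma~\ref{lem:demand}(b) gives an integer $t$ such that $X_i$ always fits $T_l$ in layer $t$. By \eqref{eq:lower},
\[
y_i(T_l)-r_i^t(T_l)\le\E\,c_i^t(Y_i)\le\E\,c_i^t(X_i)=x_i(T_l)-r_i^t(T_l).
\]
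Both $y_i(T_l)$ and $x_i(T_l)$ sum to $|T_l|$ over the agents, so $y_i(T_l)=x_i(T_l)$ for all $i$ and $l$. Now take any $i$ and $t\in[k]$, and let $l$ be given by (c). Then $\E\,c_i^t(Y_i)\ge y_i(T_l)-r_i^t(T_l)=\E\,c_i^t(X_i)$, so no inequality is strict.
\end{proof}

\section{Applying Quotas for Chores}\label{sec:apply}

Different schedules give different guarantees. We begin with the schedule behind the weighted picking sequences of \citet{chakraborty2021} and \citet{wu2023}.

\begin{theorem}\label{thm:wcef}
For any weights and any ladders, there is one allocation that is WCEF1 for all costs built on those ladders. In particular, every instance with order-neutral supermodular costs has a WCEF1 allocation.
\end{theorem}
\begin{proof}
For $s=1,\dots,m$, choose an agent $i$ who minimizes $q_i(s-1)/w_i$. On $[s-1,s]$, let $q_i$ rise linearly by one and keep the other functions constant. We claim that
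\begin{equation}\label{eq:adams}
\frac{\ceil{q_i(\tau)}-1}{w_i}\le\frac{\floor{q_j(\tau)}}{w_j}\qquad\text{for all }i,j,\tau .
\end{equation}
This is clear if $q_i(\tau)=0$. Otherwise, $i$ was chosen at an integer time $s-1<\tau$ at which $q_i(s-1)=\ceil{q_i(\tau)}-1$. Her ratio was smallest at that time, and $q_j(s-1)$ is an integer no larger than $q_j(\tau)$. This proves \eqref{eq:adams}.

Apply Theorem~\ref{thm:quota} and take any allocation $X$ of the lottery. For $i$ and $t$, take $T_l$ from part (c), so that (W1) holds. Parts (a)--(c) give $|X_i\cap T_l|\le\ceil{q_i(\tau_l)}$ and $|X_j\cap T_l|\ge\floor{q_j(\tau_l)}$. So \eqref{eq:adams} gives (W2), and Lemma~\ref{lem:witness} completes the proof.
\end{proof}

A proportional schedule gives exact fairness in expectation.

\begin{theorem}\label{thm:lottery}
Every instance with order-neutral supermodular costs has an ex-ante WCEF lottery. If the weights are equal, the lottery can be chosen so that all its allocations are WCEF1. It is then envy-free ex ante and EF1 ex post.
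\end{theorem}
\begin{proof}
Write $c_i=\sum_ta_{it}c_i^t$, and apply Theorem~\ref{thm:quota} with $q_i(s)=sw_i/w(N)$. Fix $i$, and let $y\in[0,1]^O$ be a convex combination of the vectors $(w_i/w_j)x_j$. For a layer $t$, take $l$ from part (c). By (a), every $j$ satisfies $(w_i/w_j)x_j(T_l)\ge q_i(\tau_l)=x_i(T_l)$. Hence
\[
\hat c_i^t(y)\ge y(T_l)-r_i^t(T_l)\ge x_i(T_l)-r_i^t(T_l)=\E\,c_i^t(X_i).
\]
Summing with coefficients $a_{it}$ gives $\hat c_i(y)\ge\E\,c_i(X_i)$.

With equal weights all the $q_i$ coincide, so \eqref{eq:adams} holds. The proof of Theorem~\ref{thm:wcef} then applies to every allocation of the lottery.
\end{proof}

The second statement needs equal weights even for additive costs. With two agents and two chores of cost one, WEF1 forces one chore each. This is ex-ante WCEF only if $w_1=w_2$.

For binary supermodular costs, one set is a witness for all agents, and it can be found efficiently. Algorithm~\ref{algo:binary} uses the two phases of \citet{barman2023} and \citet{vz2023}: it assigns as many chores as possible at no cost, and then hands out the rest greedily. The new ingredient is the offset $r_i(T)$ in the gain function.

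\begin{algorithm}[ht]
\caption{Greedy allocation with rank offsets}\label{algo:binary}
\DontPrintSemicolon
$(B_1,\dots,B_n)\gets$ disjoint sets with $c_i(B_i)=0$ for all $i$ and $\sum_i|B_i|$ maximum\;
$T\gets$ a minimizer of $|O\setminus T|+\sum_ir_i(T)$, where $r_i(S)=|S|-c_i(S)$\;
$X\gets(B_1,\dots,B_n)$\;
\ForEach{chore $o\notin\bigcup_iB_i$}{
  $i\gets$ an agent who maximizes $\phi(X,i)=-\bigl(c_i(X_i)+r_i(T)\bigr)/w_i$\;
  $X_i\gets X_i+o$\;
}
\Return $X$\;
\end{algorithm}

\begin{theorem}\label{thm:binary}
For binary supermodular costs and any weights, Algorithm~\ref{algo:binary} runs in polynomial time. Its output minimizes total cost, is WCEF1 and is groupwise APS fair. If the weights are equal and ties in $\phi$ are broken by a uniformly random order of the agents, the output is also envy-free ex ante.
\end{theorem}
\begin{proof}
The first line is a matroid union computation and the second is a submodular minimization. Both take polynomial time \citep{schrijver2003}. The matroid union theorem \citep[Corollary 42.1a]{schrijver2003} says that the two optimal values agree:
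\[
\sum_i|B_i|=|O\setminus T|+\sum_ir_i(T).
\]
We have $\sum_i|B_i\setminus T|\le|O\setminus T|$ and $|B_i\cap T|\le r_i(T)$, so all these inequalities are tight. Thus every leftover chore lies in $T$, and $B_i\cap T$ spans $T$ for each $i$. Every leftover chore therefore costs its recipient one, and throughout the loop
\[
c_i(X_i)=|X_i\cap T|-r_i(T),\qquad\phi(X,i)=-|X_i\cap T|/w_i .
\]
The final total cost is $|T|-\sum_ir_i(T)$. By \eqref{eq:lower}, no allocation has a smaller total cost.

The first identity is (W1). If $c_i(X_i)>0$, consider the moment just before $i$ received her last chore. Her ratio $|X_i\cap T|/w_i$ was smallest then, and the other ratios never decrease. This gives (W2). Lemma~\ref{lem:witness} with $k=1$ gives both fairness guarantees.

Finally, suppose the weights are equal, and put $z_i=|X_i\cap T|$. Let $\ell$ be the largest integer for which $\sum_i\max\{\ell-r_i(T),0\}$ is at most the number of leftover chores. Let $A=\{i:r_i(T)\le\ell\}$. The loop first raises $z_i$ to $\ell$ for all $i\in A$. Fewer than $|A|$ chores then remain, and they go to a uniformly random subset of $A$, one each.

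Agents outside $A$ have cost zero and $z_i\ge\ell+1$. Agents in $A$ have a common value of $\E z_i$, which is below $\ell+1$. So for $i\in A$ and any $j$, \eqref{eq:lower} gives
\[
\E\,c_i(X_i)=\E z_i-r_i(T)\le\E z_j-r_i(T)\le\E\,c_i(X_j).\qedhere
\]
\end{proof}

Some information beyond the utility vector, such as the offset, is necessary. Take six chores and two agents of equal weight with costs $\max\{|S|-3,0\}$ and $|S|$. The Pareto optimal cost vectors are $(a,3-a)$ for $a=0,1,2,3$, and EF1 requires $a\le1$. Exchanging the two cost functions leaves these vectors unchanged, but EF1 now requires $a\ge2$. A criterion on utility vectors that respects Pareto dominance selects the same vectors in both instances, so it cannot guarantee EF1.

Our last result shows that order-neutrality cannot be dropped from Theorem~\ref{thm:wcef}. That theorem covers all supermodular costs with two marginal values, and three values are already too many.

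\begin{prop}\label{prop:limit}
There is an instance with two agents of equal weight and supermodular costs with marginals in $\{0,1,2\}$ that has no WCEF1 allocation.
\end{prop}
\begin{proof}
Arrange twenty chores in five $2\times2$ grids, and add costs across grids. Within a grid, sets of size $0,1,3,4$ cost $0,0,2,4$ respectively. A pair costs $1$, except that rows are free for agent 1 and columns are free for agent 2. The four successive marginals in a grid lie in $\{0\}$, $\{0,1\}$, $\{1,2\}$ and $\{2\}$, so the costs are supermodular.

Every division of a grid has total cost at least $1$, because the complement of a row is not a column. Some agent therefore has cost at least $3$, and at least $1$ after any deletion. However, each agent can split $O$ into two free bundles, so $\APS(c_i,O,1/2)=0$. By Proposition~\ref{prop:basic}(c), no allocation is WCEF1.
\end{proof}

\begin{thebibliography}{99}

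\bibitem[Aziz et~al.(2024)]{aziz2024}
H.~Aziz, R.~Freeman, N.~Shah, and R.~Vaish.
Best of both worlds: Ex ante and ex post fairness in resource allocation.
\emph{Operations Research}, 72, 2024.

\bibitem[Babaioff et~al.(2021a)]{bef2021dichotomous}
M.~Babaioff, T.~Ezra, and U.~Feige.
Fair and truthful mechanisms for dichotomous valuations.
In \emph{AAAI}, 2021. arXiv:2002.10704.

\bibitem[Babaioff et~al.(2021b)]{bef2021aps}
M.~Babaioff, T.~Ezra, and U.~Feige.
Fair-share allocations for agents with arbitrary entitlements.
In \emph{EC}, 2021. arXiv:2103.04304.

\bibitem[Barman et~al.(2018)]{barman2018}
S.~Barman, A.~Biswas, S.~K. Krishnamurthy, and Y.~Narahari.
Groupwise maximin fair allocation of indivisible goods.
In \emph{AAAI}, 2018.

\bibitem[Barman et~al.(2023)]{barman2023}
S.~Barman, V.~V. Narayan, and P.~Verma.
Fair chore division under binary supermodular costs.
In \emph{AAMAS}, 2023. arXiv:2302.11530.

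\bibitem[Bogomolnaia and Moulin(2001)]{bm2001}
A.~Bogomolnaia and H.~Moulin.
A new solution to the random assignment problem.
\emph{Journal of Economic Theory}, 100, 2001.

\bibitem[Budish et~al.(2013)]{budish2013}
E.~Budish, Y.-K. Che, F.~Kojima, and P.~Milgrom.
Designing random allocation mechanisms: Theory and applications.
\emph{American Economic Review}, 103, 2013.

\bibitem[Chakraborty et~al.(2021)]{chakraborty2021}
M.~Chakraborty, A.~Igarashi, W.~Suksompong, and Y.~Zick.
Weighted envy-freeness in indivisible item allocation.
\emph{ACM Transactions on Economics and Computation}, 9, 2021. arXiv:1909.10502.

\bibitem[Cousins et~al.(2023)]{cousins2023}
C.~Cousins, V.~Viswanathan, and Y.~Zick.
The good, the bad and the submodular: Fairly allocating mixed manna under order-neutral submodular preferences.
In \emph{WINE}, 2023. arXiv:2307.12516.

\bibitem[Frank and Tardos(1988)]{frank1988}
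A.~Frank and \'E.~Tardos.
Generalized polymatroids and submodular flows.
\emph{Mathematical Programming}, 42, 1988.

\bibitem[Hoefer et~al.(2024)]{hoefer2024}
M.~Hoefer, M.~Schmalhofer, and G.~Varricchio.
Best of both worlds: Agents with entitlements.
\emph{Journal of Artificial Intelligence Research}, 2024. arXiv:2209.03908.

\bibitem[Kolm(1973)]{kolm1973}
S.-C. Kolm.
Super-\'equit\'e.
\emph{Kyklos}, 26, 1973.

\bibitem[Montanari et~al.(2024)]{montanari2024}
L.~Montanari, U.~Schmidt-Kraepelin, W.~Suksompong, and N.~Teh.
Weighted envy-freeness for submodular valuations.
In \emph{AAAI}, 2024. arXiv:2209.06437.

\bibitem[Schrijver(2003)]{schrijver2003}
A.~Schrijver.
\emph{Combinatorial Optimization: Polyhedra and Efficiency}.
Springer, 2003.

\bibitem[Shioura(2012)]{shioura2012}
A.~Shioura.
Matroid rank functions and discrete concavity.
\emph{Japan Journal of Industrial and Applied Mathematics}, 29, 2012.

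\bibitem[Springer et~al.(2024)]{springer2024}
M.~Springer, M.~Hajiaghayi, and H.~Yami.
Almost envy-free allocations of indivisible goods or chores with entitlements.
In \emph{AAAI}, 2024. arXiv:2305.16081.

\bibitem[Viswanathan and Zick(2023)]{vz2023}
V.~Viswanathan and Y.~Zick.
Weighted notions of fairness with binary supermodular chores.
arXiv:2303.06212, 2023.

\bibitem[Wu et~al.(2023)]{wu2023}
X.~Wu, C.~Zhang, and S.~Zhou.
Weighted EF1 allocations for indivisible chores.
In \emph{EC}, 2023. arXiv:2301.08090.

\end{thebibliography}

\end{document}
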